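# When Is It Enough to Perturb the Bias? A Dichotomy for Length Independent PAC-Bayes Bounds on Simple RNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayes bounds for neural networks require stability under a perturbation of all the parameters. For Simple Recurrent Networks (SRNs), Mitarchuk et al. (2024) state that perturbing the bias alone suffices for a bound that is independent of the length of the data. We determine exactly when this holds. For a given sign pattern of the recurrent matrix, robustness to bias perturbations implies length independent generalization if and only if the pattern has no negative cycle. Without such a cycle, we prove an empirical PAC-Bayes bound that assumes neither contraction nor saturation. With any such cycle, bias-robust SRNs of fixed size and bounded norm shatter arbitrarily large sets with a constant margin. Shattering occurs even for two-neuron SRNs whose hidden states are Lipschitz in the bias, uniformly in time. In particular, the backbone theorem of Mitarchuk et al. is false in general.

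## 1 INTRODUCTION

A Recurrent Neural Network (RNN) reuses its parameters at every step, so a long input can magnify a tiny change in them. The sample complexity of sigmoidal RNNs therefore grows at least linearly with the length (Koiran and Sontag, 1998; Fathollah Pour and Ashtiani, 2023). A length independent bound needs a further hypothesis, which is usually contraction (Chen et al., 2020; Eringis et al., 2024).

Mitarchuk et al. (2024) propose a weaker one. They compare a Simple Recurrent Network (SRN) with its *fuzzy* version, in which only the bias is perturbed. Their backbone theorem states that if the two hidden trajectories stay close, then a length independent PAC-Bayes bound holds. This is an appealing certificate, since it probes $d$ directions of a parameter space whose dimension exceeds $d^2$.

However, a bias perturbation adds the same vector at every step, whereas a weight perturbation adds a vector that varies with time. A network could reject the first and amplify the second. We therefore ask: **for which networks is it enough to perturb the bias?**

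We answer this question for every sign pattern of the recurrent matrix. If there is no negative feedback loop, constant perturbations control time-varying ones, and a PAC-Bayes bound follows. Any negative loop, even a single self-inhibiting neuron, invalidates the certificate. We also show that the certificate fails under the strongest form of its hypothesis, in which the deviation is at most linear in the perturbation.

Section 2 gives the definitions, Section 3 states the results, and Section 4 sketches the proofs. Section 5 discusses related works and Section 6 concludes. Complete proofs are in the appendices.

## 2 PRELIMINARIES

### 2.1 Notations

We write $x[i]$ for a coordinate of $x$, $\|x\|$ for its Euclidean norm and $\|x\|_\infty$ for its infinity norm. For a matrix, $\|M\|_\infty$ is the largest absolute row sum.

### 2.2 Simple Recurrent Networks

A SRN $\mathcal R_P$ with parameters $P=\mathbf{vec}(U,W,V,b,b')\in\mathbb R^p$ reads a finite sequence $X=(x_1,\dots,x_T)$, where $x_k\in\mathbb R^u$ and $\|x_k\|\le B$. From $h_0=0\in\mathbb R^d$ it computes
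$$h_k=\tanh(Ux_k+Wh_{k-1}+b),\qquad \mathcal R_P(X)=\tanh(Vh_T+b')\in\mathbb R^o .$$
Given $\xi=(\xi_1,\dots,\xi_T)$, let $h_k^\xi$ be the states obtained when $b$ is replaced by $b+\xi_k$ at step $k$. If every $\xi_k$ equals the same vector $\varepsilon$, we write $h_k^\varepsilon$. These are the states of the fuzzy SRN.

A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(t)\to0$ as $t\to0$.

**Definition 2.1 (Bias robustness).** A SRN is *$\omega$-robust on $X$* if $\|h_k^\varepsilon-h_k\|_\infty\le\omega(\|\varepsilon\|_\infty)$ for all $\varepsilon\in\mathbb R^d$ and all $k\le T$.

The hypothesis of Mitarchuk et al. (2024, Theorem 3.1) is $\|h^\varepsilon_k-h_k\|\le\mathcal C\|\varepsilon\|+\alpha$, with $\alpha$ small relative to the margin. Since states are bounded, $\omega$-robustness implies it for every $\alpha>0$, with $\mathcal C$ depending only on $\omega,\alpha,d$. A linear modulus implies it with $\alpha=0$.

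**Definition 2.2 (Wiring).** The *wiring* of a SRN is $S=\operatorname{sign}(W)\in\{-1,0,1\}^{d\times d}$. We view it as a directed graph with an edge $j\to i$ of sign $S_{ij}$ whenever $S_{ij}\ne0$. A directed cycle, possibly a self-loop, is *negative* if the product of its signs is $-1$. The *depth* of $S$ is the largest number of strongly connected components met by a directed path.

### 2.3 Supervised Classification Setting

The sample consists of $m$ independent draws from a distribution $\mathcal D$ on labelled sequences of arbitrary lengths. The margin on $(X,y)$ is $\mathcal R_P(X)[y]-\max_{j\ne y}\mathcal R_P(X)[j]$. We write $L_\gamma$ for the probability that the margin is at most $\gamma$, and $\widehat L_\gamma$ for its empirical counterpart. We write $\widehat\tau_\omega$ for the fraction of training sequences on which the SRN is not $\omega$-robust.

### 2.4 PAC-Bayesian Framework

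We use the bound of Maurer (2004) combined with Pinsker's inequality.

**Lemma 2.3.** *Fix a prior $\pi$, a loss with values in $[0,1]$, and $m\ge8$. With probability at least $1-\delta$, simultaneously for all posteriors $\mathcal Q$, the $\mathcal Q$-average of the expected loss exceeds that of the empirical loss by at most*
$$\sqrt{\frac{KL(\mathcal Q\|\pi)+\ln(2\sqrt m/\delta)}{2m}}.$$

## 3 MAIN RESULTS

### 3.1 The Dichotomy

We say that *bias perturbation suffices for $S$* if, for every modulus $\omega$, all dimensions $u,o$ and all $B,R,\gamma,\delta>0$, there is a sample size $m$ with the following property. For every $\mathcal D$, with probability at least $1-\delta$, the inequality $L_0\le\widehat L_\gamma+\delta$ holds for all SRNs with wiring $S$, $\|P\|\le R$ and $\widehat\tau_\omega=0$.

**Theorem 3.1 (Dichotomy).** *Bias perturbation suffices for a wiring if and only if the wiring has no negative cycle.*

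The two directions are Theorem 3.2 and Corollary 3.5.

### 3.2 PAC-Bayes Bound Without Negative Cycles

**Theorem 3.2.** *Fix a modulus $\omega$, numbers $\gamma,R,w,v>0$ and integers $r\ge1$, $m\ge8$. Choose $\eta>0$ such that the numbers $\eta_1=\eta$, $\eta_{j+1}=\eta+w\,\omega(\eta_j)$ satisfy $\eta+v\,\omega(\eta_r)\le\gamma/2$. With probability at least $1-\delta$,*
$$L_0(\mathcal R_P)\le\widehat L_\gamma(\mathcal R_P)+\widehat\tau_\omega(\mathcal R_P)+\sqrt{\frac{p\ln\left(1+\frac{2R\sqrt{B^2+d+1}}{\eta}\right)+\ln\frac{2\sqrt m}{\delta}}{2m}}$$
*for every SRN with $\|P\|\le R$, $\|W\|_\infty\le w$ and $\|V\|_\infty\le v$ whose wiring has no negative cycle and depth at most $r$.*

A suitable $\eta$ always exists because $\omega$ is a modulus. For $\omega(t)=Ct$ one can take
$$\eta=\frac{\gamma}{2(1+Cv)(1+Cw)^{r-1}},$$
so $C$ and the norms enter only logarithmically. Robustness is needed only on the training sequences. Taking $w=v=R\sqrt d$ and $r=d$ gives the "if" part of Theorem 3.1.

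### 3.3 Failure for Every Negative Cycle

Consider two classes, denoted $\pm1$. A family of SRNs *$\omega$-robustly shatters* $X_1,\dots,X_n$ if every labelling is realized with margin greater than $1$ by a member that is $\omega$-robust on all $n$ sequences.

**Theorem 3.3.** *Let $S$ have a negative cycle, and let $u=2$. There are a modulus $\omega$ and constants $B,R$ such that, for every $n$, the SRNs with wiring $S$ and $\|P\|\le R$ $\omega$-robustly shatter some $n$ sequences. The $2^n$ networks used differ only in one entry of $U$.*

For one neuron, the certificate is thus valid when the self-weight is positive, and it fails when the self-weight is $-2$.

### 3.4 Failure for a Linear Modulus

One could hope that requiring $\alpha=0$ restores the certificate for all wirings. It does not.

**Theorem 3.4.** *There are constants $B,C$ and SRNs $\mathcal R_1,\mathcal R_2,\dots$ with $d=2$ and $u=3$ that $\omega$-robustly shatter arbitrarily large sets, where $\omega(t)=Ct$. These SRNs are identical except for one entry of $U$, which equals $10^{-j}$ in $\mathcal R_j$.*

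**Corollary 3.5.** *For either family and every $m$, there is a distribution such that every sample of size $m$ admits a member that is $\omega$-robust on the whole support and has $\widehat L_1=0$ and $L_0\ge0.9$.*

*Proof.* Take the uniform distribution on $10m$ robustly shattered sequences, all labelled $+1$. Choose the member that predicts $+1$ on the sample and $-1$ on the rest. □

All constants in the bound of Mitarchuk et al. (2024, Theorem 3.1) stay bounded on these families, and their exceptional probability $\tau$ can be taken arbitrarily small. Read as a PAC-Bayes bound, that is, as applying to networks chosen after seeing the sample, that theorem is therefore false, even for $\alpha=0$.

## 4 SKETCH OF PROOFS

### 4.1 Wirings Without Negative Cycles

After some neurons change sign, all weights inside a strongly connected component are nonnegative. The response of that component to a time-varying perturbation then lies between its responses to two constant ones. Upstream deviations act as one more time-varying perturbation, so we can induct on the depth.

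### 4.2 Negative Cycles

For both counterexamples we build networks $\mathcal R_1,\dots,\mathcal R_J$ and, for each $\sigma\in\{\pm1\}^J$, a sequence $X_\sigma$ on which all of them are robust. The final pre-activation $a$ of neuron 1 in $\mathcal R_j$ will satisfy
$$\sigma_j\,a>1. \tag{1}$$
With outputs $\pm\tanh(h_T[1])$, the margin is at least $2\tanh(\tanh1)>1$. To shatter $n$ sequences, take $J=2^n$, index the networks by labellings $y$, and let the $i$-th sequence be $X_\sigma$ with $\sigma_y=y[i]$.

When the input to a negative cycle rises slowly past a threshold, the cycle starts to oscillate in one of two phases. A weak alternating input selects the phase. We add a small ripple to the rising input, so that the *last* crossing of the threshold happens near a trough of the ripple. The bias determines which trough it is. One entry of $U$ determines where troughs lie within the period of the ripple. We store a lookup table along this period, in the sign of the alternating input. The network then reads the same cell of the table for every small bias.

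### 4.3 Linear Modulus

The amplitude of a newborn oscillation is not Lipschitz in the bias, so Theorem 3.4 needs another mechanism. We cross the threshold without exciting any oscillation, and then use the unstable equilibrium as an amplifier. Its gain $\lambda(\varepsilon)^M$ over $M$ steps is very sensitive to $\varepsilon$. We cancel this sensitivity by first feeding the coefficients of a polynomial approximation of $\lambda^{-M}$. The resulting gain is arbitrarily large and nearly independent of the bias. A second neuron detects the amplified signal and ends the measurement.

## 5 DISCUSSION AND RELATED WORKS

The reduction of Mitarchuk et al. (2024, Section 4.4 and Lemma C.12) compares the sizes of the noises injected at each step. Our results show that their variation in time also matters. We do not contest their bounds for stable and $\beta$-saturated SRNs, which rest on contraction estimates that also apply to time-varying noise.

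Testing perturbations of a fixed period does not repair the reduction. A negative cycle of length $\ell$ defeats all $\ell$-periodic ones (Remark B.3). Perturbing each layer *independently* does control generalization, as in the all-layer margin of Wei and Ma (2020). Like them, we rewrite a change of weights as a perturbation of each layer. Theorem 3.1 identifies when these perturbations may be tied across time.

The lower bounds of Koiran and Sontag (1998) and Fathollah Pour and Ashtiani (2023) impose no robustness. Ours hold for networks that are robust on a fixed ball of biases at every time step.

Several tools come from dynamical systems and control. The change of signs goes back to Harary (1953). The comparison argument is standard for monotone systems (Angeli and Sontag, 2003), and systems without negative cycles are treated as cascades of monotone ones by Angeli et al. (2009). Amplification near period doubling was described by Wiesenfeld and McNamara (1986). Our use of the Schwarzian derivative follows Singer (1978). Lemma C.1 is a uniform version of the known delay of bifurcations in analytic systems (Neishtadt, 1987; Baesens, 1991; Fruchard and Schäfke, 2003). Compensating an unknown parameter by polynomial approximation is an idea from ensemble control (Li and Khaneja, 2009).

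Our counterexamples are worst-case constructions with long, real-valued inputs. They do not show that trained networks behave in this way.

## 6 CONCLUSION

Perturbing the bias certifies length independent generalization exactly for the wirings without negative feedback. Two refinements remain open. We do not know which wirings fail when only linear moduli are allowed, although Theorem 3.4 shows that some do. We also do not know whether the dichotomy persists over a fixed finite alphabet.

# APPENDICES

## A PROOF OF THEOREM 3.2

**Lemma A.1 (Constant perturbations dominate).** *Let a SRN as in Theorem 3.2 be $\omega$-robust on $X$. If $\|\xi_k\|_\infty\le\eta$ for all $k$, then $\|h_k^\xi-h_k\|_\infty\le\omega(\eta_r)$ for all $k$.*

*Proof.* The *level* of a strongly connected component is the largest number of components on a path ending in it. We show by induction that neurons at level $j$ deviate by at most $\omega(\eta_j)$. This suffices, since $\eta_j$ is nondecreasing.

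Let $K$ be a component of level $j$. Closed walks decompose into cycles, so they all have positive sign. Fix a root in $K$, and let $s_i$ be the sign of a walk from the root to $i\in K$. This does not depend on the walk, as one sees by appending a fixed return walk. Hence $s_iW_{ii'}s_{i'}\ge0$ for all $i,i'\in K$.

Set $\varepsilon[i]=\eta_js_i$ on $K$ and $\varepsilon[i]=0$ elsewhere. An outside neuron with an edge into $K$ cannot be reached from $K$, so $\pm\varepsilon$ does not affect it. It also has a lower level, so under $\xi$ it deviates by at most $\omega(\eta_{j-1})$. There is no such neuron if $j=1$. We claim that
$$s_ih_k^{-\varepsilon}[i]\le s_ih^\xi_k[i]\le s_ih_k^{\varepsilon}[i]\qquad(i\in K).$$
This holds for $k=0$. Assume it for $k-1$. The pre-activation of $i$ under $\varepsilon$ minus that under $\xi$, multiplied by $s_i$, equals
$$\sum_{i'\in K}s_iW_{ii'}(h^\varepsilon_{k-1}-h^\xi_{k-1})[i']+\sum_{i'\notin K}s_iW_{ii'}(h_{k-1}-h^\xi_{k-1})[i']+\eta_j-s_i\xi_k[i].$$
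The first sum is nonnegative and the second is at least $-(\eta_j-\eta)$, so the total is nonnegative. Since $\tanh$ is increasing, the upper inequality follows. The lower one is symmetric. By robustness, both ends of the claim are within $\omega(\eta_j)$ of $s_ih_k[i]$. □

*Proof of Theorem 3.2.* Let $\rho=\eta/(2\sqrt{B^2+d+1})$ and $\|\vartheta\|\le2\rho$. The states $\mathring h_k$ of $\mathcal R_{P+\vartheta}$ equal $h_k^\xi$ for
$$\xi_k=\vartheta_Ux_k+\vartheta_W\mathring h_{k-1}+\vartheta_b,$$
and $\|\xi_k\|_\infty\le\eta$ by Cauchy–Schwarz. If $\mathcal R_P$ is $\omega$-robust on $X$, Lemma A.1 shows that each output moves by at most $\eta+v\,\omega(\eta_r)\le\gamma/2$. A margin greater than $\gamma$ therefore stays positive.

Give $P'$ loss $1$ on an example if some parameter within distance $\rho$ of $P'$ has margin at most $0$ on it, and loss $0$ otherwise. Whenever $\|P'-P\|\le\rho$, the expected loss of $P'$ is at least $L_0(\mathcal R_P)$, and its empirical loss is at most $\widehat L_\gamma(\mathcal R_P)+\widehat\tau_\omega(\mathcal R_P)$.

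Apply Lemma 2.3 with $\pi$ uniform on the ball of radius $R+\rho$ about $0$ and $\mathcal Q$ uniform on the ball of radius $\rho$ about $P$. Then $KL(\mathcal Q\|\pi)=p\ln(1+R/\rho)$. □

## B PROOF OF THEOREM 3.3

### B.1 Reduction to One Dimension

Let $1\to2\to\dots\to\ell\to1$ be a negative cycle. Give its edges weights $\pm2$, set $b=0$, and for now give all other edges weight $0$. Since $\tanh$ is odd, changing the signs of neurons does not affect robustness. We may thus assume that $\ell\to1$ has weight $-2$ and that the other edges of the cycle have weight $2$. The first row of $U$ is $(1,\theta)$, and its other rows vanish.

Each input vector $x$ is repeated $\ell$ times, which we call a *round*. Let $v_i=x[1]+\theta x[2]$ in round $i$. Fix a position within the rounds, and let $a_i$ be the pre-activation of neuron 1 at that position of round $i$. For $\|\varepsilon\|_\infty\le1$ we have $|a_i-v_i|\le3$, and for $i\ge2$,
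$$a_i=v_i-g_\varepsilon(a_{i-1}),\qquad g_\varepsilon(a)=-\varepsilon[1]+2\tanh\big(\varepsilon[\ell]+\dots+2\tanh(\varepsilon[2]+2\tanh a)\big),$$
where $\tanh$ occurs $\ell$ times. Propagating deviations along the cycle gives
$$\max_k\|h^\varepsilon_k-h_k\|_\infty\le2^\ell\big(\|\varepsilon\|_\infty+\max|a_i^\varepsilon-a_i^0|\big), \tag{2}$$
with the last maximum taken over rounds and positions.

The decreasing map $f_c(a)=c-g_\varepsilon(a)$ has a unique fixed point $a^*(c,\varepsilon)$, which is smooth in $(c,\varepsilon)$. Let $a^-\le a^*\le a^+$, where $a^-$ and $a^+$ are the smallest and largest fixed points of $\Phi_c=f_c\circ f_c$. Since $0<g_\varepsilon'(a)\le2^\ell\operatorname{sech}^2a$, we can fix $c_0>4$ with $g'_\varepsilon\le1/2$ on $(-\infty,-c_0+4]$.

**Lemma B.1 (Constant inputs).** *There are $c_1,E\in(0,1]$ and a continuous function $c^\dagger(\varepsilon)\in(-c_0+1,-c_1)$ such that, for $c\in I=[-c_0-1,c_1]$ and $\|\varepsilon\|_\infty\le E$:*

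1. *$a^-=a^+$ if $c\le c^\dagger$, and $a^-<a^*<a^+$ if $c>c^\dagger$.*
2. *$\Phi_c(a)-a$ is positive on $(-\infty,a^-)\cup(a^*,a^+)$ and negative on $(a^-,a^*)\cup(a^+,\infty)$.*
3. *$a^\pm$ are continuous in $(c,\varepsilon)$, and $\pm a^\pm(c,0)\ge3/2$ for $|c|\le c_1$.*

*Proof.* The map $\Phi_c$ is bounded and increasing. It is a composition of affine maps and copies of $\tanh$, whose Schwarzian derivative is $-2$. Its own Schwarzian derivative is therefore negative, which means that $(\Phi_c')^{-1/2}$ is strictly convex. So $\Phi_c'=1$ at no more than two points, and $\Phi_c'>1$ between two such points. By Rolle's theorem, $\Phi_c$ has at most three fixed points.

The map $f_c$ permutes these points and reverses their order. They are thus either $a^*$ alone or $a^-<a^*<a^+$. Put $\mu=g_\varepsilon'(a^*)$. If there are three, Rolle's theorem gives $\mu^2=\Phi_c'(a^*)>1$. Conversely, $\mu>1$ and boundedness force three. Item 2 follows.

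The function $a^+$ is upper semicontinuous, because limits of fixed points are fixed. Where $a^+=a^*$, it is lower semicontinuous because $a^+\ge a^*$ everywhere. Elsewhere it is lower semicontinuous because the inequality $\Phi_c(a)>a$, for $a\in(a^*,a^+)$, persists under small changes of $(c,\varepsilon)$. The same reasoning applies to $a^-$.

For $\varepsilon=0$ we have $g_0''>0$ on $(-\infty,0)$, so $\partial_c\mu>0$ for $c<0$. Moreover, $\mu\le1/2$ for $c\le-c_0+1$ and $\mu=2^\ell$ at $c=0$. Hence, for small $c_1$, $\mu$ crosses $1$ exactly once on $I$, and does so transversally. The implicit function theorem and compactness give item 1 for small $E$. Finally, $\pm a^\pm(0,0)$ is the positive solution of $a=2\tanh a$, which exceeds $1.9$. Taking $c_1$ small completes item 3. □

**Lemma B.2 (Barriers).** *Let $\Psi(t,a,\varepsilon)$ be continuous and nondecreasing in $a$. Let $\lambda:[0,1]\to\mathbb R$ be continuous, with $\Psi(t,\lambda(t),\varepsilon_0)>\lambda(t)$ for all $t$. Then, for all $\varepsilon$ in a neighbourhood of $\varepsilon_0$ and all $K\ge K_0$, any sequence with $y_0\ge\lambda(0)$ and $y_{k+1}=\Psi(k/K,y_k,\varepsilon)$ satisfies $y_k\ge\lambda(k/K)$ for $k\le K$. The same holds for upper barriers.*

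*Proof.* By compactness, there is $\kappa>0$ with $\Psi(t,\lambda(t),\varepsilon)\ge\lambda(t)+\kappa$ for all $t$ and all $\varepsilon$ near $\varepsilon_0$. Choose $K_0$ so that $\lambda$ varies by at most $\kappa$ on intervals of length $1/K_0$, and induct on $k$. □

### B.2 The Sequences

Fix $J$ and $\sigma\in\{\pm1\}^J$, and let $\alpha=1/(10J)$. Network $j$ has $\theta=j/J$. The functions
$$p_j(s)=\cos2\pi s+(j/J)\sin2\pi s$$
satisfy $|p_j|\le2$ and have unique, distinct minimizers $s_j\in\mathbb R/\mathbb Z$. Choose open arcs $I_j\ni s_j$ with disjoint closures, and $\Delta>0$ such that $p_j\ge p_j(s_j)+\Delta$ outside $I_j$. Choose a continuous $\varphi:\mathbb R/\mathbb Z\to[-1,1]$ equal to $\sigma_j$ on $I_j$.

Two rounds with inputs $c-f$ and $c+f$ apply the map
$$\Phi_{c,f}(a)=c+f-g_\varepsilon(c-f-g_\varepsilon(a)),$$
which is strictly increasing in $a$ and in $f$. Define
$$m^+=\max\{a^+-\alpha,\tfrac12(a^*+a^+)\},\qquad m^-=\min\{a^-+\alpha,\tfrac12(a^*+a^-)\}.$$
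By Lemma B.1 and compactness, we can make the following choices in order, uniformly over $c\in I$ and $\|\varepsilon\|_\infty\le E$.

* **(a)** Choose $A\in(0,c_1/2]$ such that $a^+-a^-\le\alpha$ whenever $c\le c^\dagger+4A$.
* **(b)** Choose an integer $N$ with $c_0/N\le A\Delta/2$.
* **(c)** Choose $\nu\in(0,1]$ such that, for $|f|\le\nu$, the difference $\Phi_{c,f}(a)-a$ is positive at $a^--\alpha$ and negative at $a^++\alpha$. When $c\ge c^\dagger+A\Delta/2$, require also that it be positive at $m^+$ and negative at $m^-$.

The sequence $X_\sigma$ starts with rounds of input $(-c_0+A,0)$. These contract by a factor $1/2$, by the choice of $c_0$. We use enough of them to bring $a_i$ within $\alpha/2$ of $a^*(-c_0+A,\varepsilon)$ for every $\varepsilon$. Then, for $k=0,\dots,K-1$ and $t=k/K$, it has two rounds with inputs
$$\big(-c_0(1-t)+A\cos2\pi Nt\mp\nu\varphi(Nt),\ A\sin2\pi Nt\big),$$
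the minus sign coming first. All inputs have norm at most $c_0+3$.

Let $y_k$ be the value of $a_i$ after $k$ of these pairs. In network $j$,
$$y_{k+1}=\Phi_{c(t),\,\nu\varphi(Nt)}(y_k),\qquad c(t)=-c_0(1-t)+Ap_j(Nt)\in I.$$

### B.3 Tracking

We claim that, for large $K$, all $j$, all $k\le K$ and all $\|\varepsilon\|_\infty\le E$,
$$\big|y_k-a^{\sigma_j}(c(k/K),\varepsilon)\big|\le3\alpha. \tag{3}$$
We treat $\sigma_j=+1$. The other case exchanges upper and lower barriers. By compactness it suffices to prove (3) near a given $\varepsilon_0$, at which $c^\dagger,a^*,a^\pm,m^+$ are now evaluated.

Extend $c(t)$ to all $t\ge0$ by the same formula. We have $c(0)<c^\dagger$, and $c(t)\ge-2A>c^\dagger$ for $t\ge1$. So there is a last time $t^*\in(0,1)$ with $c(t^*)\le c^\dagger$, and $c(t^*)=c^\dagger$. Take $t'\in(t^*,t^*+1/N]$ with $Nt'\equiv s_j$. From $c(t')>c(t^*)$ and (b) we get
$$p_j(Nt^*)<p_j(s_j)+\Delta/2.$$
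Consequently, for every $t\ge t^*$,
$$\varphi(Nt)=1\quad\text{or}\quad c(t)\ge c^\dagger+A\Delta/2. \tag{4}$$
In particular, $\varphi(Nt^*)=1$. For $t\le t^*$ we have $c(t)\le c^\dagger+4A$.

For a small $\iota\in(0,t^*)$, define
$$\lambda(t)=\begin{cases}a^-(c(t))-\alpha\min\{1,(t^*-t)/\iota\},&t\le t^*,\\ m^+(c(t)),&t\ge t^*.\end{cases}$$
This function is continuous, since both expressions equal $a^*$ at $t^*$. It is a strict lower barrier on each of three ranges.

* For $t\le t^*-\iota$, this is (c).
* For $t\ge t^*$, we have $\Phi_{c(t),0}(m^+)\ge m^+$. In the first case of (4), the positive forcing makes the inequality strict. In the second case, (c) applies.
* At $t^*$, we have $\Phi_{c^\dagger,\nu}(a)>a$ on the whole segment $[a^*-\alpha,a^*]$. By continuity, this covers $t\in[t^*-\iota,t^*]$ when $\iota$ is small.

By (c), $a^+(c(t))+\alpha$ is a strict upper barrier. By (a), $\lambda(t)\ge a^+(c(t))-2\alpha$. For $\varepsilon$ near $\varepsilon_0$, the value $y_0$ lies between the two barriers, and $a^+(\cdot,\varepsilon)$ is within $\alpha$ of $a^+(\cdot,\varepsilon_0)$. Lemma B.2 now gives (3).

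Since $c(1)=A$, Lemma B.1 gives $\sigma_jy_K\ge3/2-3\alpha>1$ at $\varepsilon=0$. This is (1).

### B.4 A Common Modulus

Let $\omega_0$ be a modulus of continuity of $a^\pm$ in $\varepsilon$, uniform over $c\in I$. During the initial rounds, contraction gives $|a_i^\varepsilon-a_i^0|=O(\|\varepsilon\|_\infty)$. After each later pair of rounds, (3) bounds this difference by $\omega_0(\|\varepsilon\|_\infty)+6\alpha$. The middle of a pair involves one more application of the Lipschitz map $(a,\varepsilon)\mapsto g_\varepsilon(a)$. With (2), we obtain
$$\max_k\|h_k^\varepsilon-h_k\|_\infty\le C\big(\omega_0(t)+t+1/J\big)\qquad\text{for }\|\varepsilon\|_\infty\le t\le E, \tag{5}$$
where $C$ depends only on $\ell$.

Now give the remaining edges of $S$ nonzero weights of the prescribed signs. For fixed $J$ there are finitely many networks and sequences, and $\varepsilon$ ranges over a compact set. Sufficiently small weights therefore preserve (1), and preserve (5) with $C+1$ in place of $C$.

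Let $\omega(t)\le2$ be the supremum of the left side of (5) over $\|\varepsilon\|_\infty\le t$ and all triples $(J,\sigma,j)$. For any $J_0$, the finitely many triples with $J\le J_0$ contribute an amount that tends to $0$ with $t$, by continuity. The others obey (5). Thus $\limsup_{t\to0}\omega(t)\le(C+1)/J_0$ for every $J_0$, and $\omega$ is a modulus. □

**Remark B.3.** Under an $\ell$-periodic perturbation $\xi$, position $q$ of the rounds follows the same recursion with the constant values $\varepsilon[i]=\xi_{q+i-1}[i]$. Hence Theorem 3.3 remains true if robustness is required against all $\ell$-periodic perturbations.

## C PROOF OF THEOREM 3.4

In this appendix $\mathbb C^2$ has the norm $\|(a,s)\|=|a|+|s|$, and $\mathbf e=(1,0)$. Put
$$a^\dagger=-\operatorname{arccosh}\sqrt{10}\approx-1.818,\qquad c^\dagger=a^\dagger+10\tanh a^\dagger\approx-11.305.$$
Let $\Omega$ be the open ball of radius $1/4$ about $q^\dagger=(a^\dagger,0)$, and let
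$$F_0(a,s)=(-10\tanh a+s/2,\ 0).$$
On $\Omega$ we have $\|DF_0\|=\max\{|10\operatorname{sech}^2a|,1/2\}\le10/\sinh^2(1.56)<2$.

For real $c$, the map $F_0+c\mathbf e$ has a unique real fixed point $q^*(c)=(a^*(c),0)$. The number $\mu(c)=10\operatorname{sech}^2a^*(c)$ is strictly increasing for $c<0$, and $\mu(c^\dagger)=1$.

Let $\mathcal F_\zeta$ be the set of holomorphic maps $\Omega\to\mathbb C^2$ that are uniformly within $\zeta$ of $F_0$. By Cauchy's estimates, their derivatives approach those of $F_0$ uniformly on smaller balls as $\zeta\to0$. We always take $\zeta$ small enough that these maps are $2$-Lipschitz within distance $1/5$ of $q^\dagger$.

### C.1 Crossing the Threshold

**Lemma C.1.** *There are $c_s<c^\dagger<c_e$ within $1$ of $c^\dagger$, with $q^*(c_s),q^*(c_e)$ within $1/10$ of $q^\dagger$, and there are $\iota\in(0,1/10)$ and $\zeta>0$, such that the following holds for all $F\in\mathcal F_\zeta$. Let $\mathcal B$ be the closed ball of radius $\iota$ about $q^*(c_s)$.*

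1. *The map $F+c_s\mathbf e$ sends $\mathcal B$ into itself.*
2. *The map $F+c_e\mathbf e$ has a fixed point $q_F$ within $1/10$ of $q^\dagger$, and $q_F\to q^*(c_e)$ uniformly as $\zeta\to0$.*
3. *For every $\eta>0$ there is a finite sequence $v_k\in[c_s,c_e]$, independent of $F$, such that every orbit $q_k=F(q_{k-1})+v_k\mathbf e$ starting in $\mathcal B$ stays in $\Omega$ and ends within $\eta$ of $q_F$.*

*Proof.* The map $\mathrm{id}-F_0$ sends $q^\dagger$ to $c^\dagger\mathbf e$, and its derivative there has determinant $2$. The inverse function theorem gives $\rho\in(0,1)$ and $L\ge1$ with the following property. For small $\zeta$, each $\mathrm{id}-F$ has a holomorphic inverse $G$ on the ball of radius $3\rho$ about $c^\dagger\mathbf e$, with values within $1/10$ of $q^\dagger$. Both $G$ and $\Gamma=F\circ G$ are $L$-Lipschitz, and $G(c\mathbf e)\to q^*(c)$ uniformly as $\zeta\to0$.

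*An almost invariant curve.* For a small step $\delta$ and a function $r$ of $c$, set
$$(\mathcal Tr)(c)=\Gamma\big((c-\delta)\mathbf e+r(c-\delta)\big)-\Gamma\big(c\mathbf e+r(c)\big),\qquad Q(c)=G(c\mathbf e+r(c)).$$
Then $Q(c)-F(Q(c-\delta))-c\mathbf e=r(c)-\mathcal Tr(c)$.

Define $r_0=0$ and $r_{i+1}=\mathcal Tr_i$, where $r_i$ is defined on the complex disc $D_i$ of centre $c^\dagger$ and radius $2\rho-i(2L+1)\delta$. We claim that
$$\|r_{i+1}-r_i\|\le L\delta2^{-i}\quad\text{on }D_{i+1}.$$
This holds for $i=0$. For $i\ge1$, the function $\psi(c)=\Gamma(c\mathbf e+r_i(c))-\Gamma(c\mathbf e+r_{i-1}(c))$ is bounded by $L^2\delta2^{1-i}$ on $D_i$. We have $(r_{i+1}-r_i)(c)=\psi(c-\delta)-\psi(c)$. For $c\in D_{i+1}$, the segment from $c-\delta$ to $c$ is at distance at least $2L\delta$ from the boundary of $D_i$. Cauchy's estimate for $\psi'$ gives the claim. In particular $\|r_i\|\le2L\delta<\rho$, so each iterate is defined.

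Take $r=r_i$ for the largest $i$ with $(i+1)(2L+1)\delta<\rho$, and put $\chi=\rho/(2L+1)$. For small $\delta$ and $|c-c^\dagger|\le\rho$,
$$\|Q(c)-F(Q(c-\delta))-c\mathbf e\|\le2^{-\chi/\delta},\qquad\|Q(c)-G(c\mathbf e)\|\le2L^2\delta. \tag{6}$$

*Following the curve.* Fix $\nu<1$ larger than both $1/2$ and $\mu(c^\dagger-\rho/2)$. Choose $D\in(0,\rho/2)$ with $2D<\chi$ and $4^D\nu^{\rho/2}<1$. Set $c_s=c^\dagger-\rho$ and $c_e=c^\dagger+D$.

Choose $\iota$, and then $\zeta$, so that for $c\in[c_s,c_e]$ the Lipschitz constant of $F$ on the ball of radius $\iota$ about $q^*(c)$ is at most
$$\nu\ \text{ if }c\le c^\dagger-\rho/2,\qquad1\ \text{ if }c\le c^\dagger-D,\qquad2\ \text{ otherwise}.$$
Require also that $\zeta\le(1-\nu)\iota$ and $\|G(c\mathbf e)-q^*(c)\|\le\iota/2$. Items 1 and 2 follow, with $q_F=G(c_e\mathbf e)$.

For item 3, let $\delta=(c_e-c_s)/N$. Hold the input at $c_s$ until contraction brings every orbit within $\delta$ of $G(c_s\mathbf e)$. Then restart the index at $0$ and apply $v_k=c_s+k\delta$ for $k=1,\dots,N$. The error $\|q_k-Q(v_k)\|$ is initially $O(\delta)$. While it is at most $\iota/4$, each step multiplies it by at most the Lipschitz constant above and adds at most $2^{-\chi/\delta}$, by (6). By induction, it is at all times
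$$O\Big(\delta+4^{D/\delta}\big(\nu^{\rho/(2\delta)}+N2^{-\chi/\delta}\big)\Big).$$
This tends to $0$ as $N\to\infty$, uniformly in $F$. The second inequality of (6) finishes the proof. □

### C.2 An Amplifier With Flat Gain

**Lemma C.2.** *For every sufficiently small $\kappa>0$ there is $\zeta>0$ with the following property. For every $\Theta>0$ there is a finite sequence $(x_k,x_k')\in[c_s,c_e]\times[-1,1]$ such that, for all $F\in\mathcal F_\zeta$ and $\theta\in[0,\Theta]$, every orbit*
$$q_k=F(q_{k-1})+(x_k+\theta x_k')\mathbf e$$
*starting in $\mathcal B$ stays in $\Omega$ and ends within $\kappa/10$ of $q^*(c_e)+\kappa(\theta/\Theta)\mathbf e$.*

*Proof.* Let $\mu=\mu(c_e)\in(1,2)$. Fix an integer $L$ with $12(L+1)\mu^{-L}\le\mu^{-3(L+1)/4}$. For $n\ge7$, put $M=Ln$.

*The polynomial.* The Taylor polynomial of $\lambda^{-M}$ at $-\mu$, of degree $n$, is
$$Z(\lambda)=(-\mu)^{-M}\sum_{i=0}^n\binom{M+i-1}{i}(1+\lambda/\mu)^i .$$
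Let $|Z|$ be the sum of the absolute values of its coefficients. We have $|Z|\le\mu^{-M}2^n\binom{M+n}{n}$ and $\binom{M+n}{n}\le(3(L+1))^n$. Therefore
$$2^n|Z|\le\mu^{-3(M+n)/4}. \tag{7}$$
If $t=|1+\lambda/\mu|\le4^{-L-1}$, the identity $\sum_{i\ge0}\binom{M+i-1}{i}2^{-i}=2^M$ bounds the tail of the series and gives
$$|\lambda^MZ(\lambda)-1|\le2^M(2t)^n2^M\le2^{-n}. \tag{8}$$

*The linear response.* As $\zeta\to0$, the matrix $A=DF(q_F)$ tends to a matrix with eigenvalues $-\mu$ and $0$, the first with eigenvector $\mathbf e$. For small $\zeta$ we can thus write $\mathbf e=\mathbf e_1+\mathbf e_2$ with $A\mathbf e_i=\lambda_i\mathbf e_i$ and
$$\|\mathbf e_2\|\le0.01,\qquad|\lambda_2|\le1,\qquad|1+\lambda_1/\mu|\le4^{-L-1},\qquad\Lambda:=|\lambda_1|\in[\mu^{1/2},\mu^{9/8}].$$
Also $\|A\|\le2$ and $\|A^k\|\le C\Lambda^k$. Here and below, constants are independent of $F$, $n$ and $\kappa$.

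Start the recursion $\hat y\mapsto A\hat y+(\text{input})\,\mathbf e$ at $0$. Feed it the $n+1$ coefficients of $Z$, highest degree first, and then $M$ zeros. Let $\hat y_k$ be the state when $k$ steps *remain*, for $0\le k\le M+n$. For $k\ge M$, (7) gives $\|\hat y_k\|\le2^n|Z|\le\Lambda^{-2k/3}$. For $k\le M$,
$$\hat y_k=A^{M-k}Z(A)\mathbf e=\lambda_1^{-k}\big(\lambda_1^MZ(\lambda_1)\big)\mathbf e_1+\lambda_2^{M-k}Z(\lambda_2)\mathbf e_2 .$$
By (7) and (8), we conclude that
$$\|\hat y_k\|\le2\Lambda^{-2k/3}\ \text{ for all }k,\qquad\|\hat y_0-\mathbf e\|\le0.03.$$

*The nonlinear response.* Start the true recursion at $q_F$. Feed it $c_e$ plus $\kappa'$ times the same inputs, where $0\le\kappa'\le\kappa$. Let $y_k$ be its displacement from $q_F$ when $k$ steps remain. Cauchy's estimates give $\|F(q_F+y)-F(q_F)-Ay\|\le C\|y\|^2$ for $\|y\|\le1/20$. If $\|y_i\|\le3\kappa\Lambda^{-2i/3}$ for all $i>k$, then for small $\kappa$,
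$$\|y_k-\kappa'\hat y_k\|\le9C^2\kappa^2\sum_{i>k}\Lambda^{i-k-1}\Lambda^{-4i/3}\le C'\kappa^2\Lambda^{-4k/3}\le0.01\,\kappa\,\Lambda^{-2k/3}.$$
This gives the assumed bound at $k$, so it holds throughout by downward induction. Hence $\|y_0-\kappa'\mathbf e\|\le0.04\kappa$.

*The sequence.* Decrease $\zeta$ so that $\|q_F-q^*(c_e)\|\le0.03\kappa$. Given $\Theta$, use (7) to choose $n$ with $\kappa|Z|\le\Theta$. Begin with the sequence of Lemma C.1 for $\eta=0.03\kappa\,2^{-(M+n+1)}$, with $x'=0$. Continue with $x=c_e$, and with $x'$ equal to $\kappa/\Theta$ times the inputs above, so that $\kappa'=\kappa\theta/\Theta$. Since $F$ is $2$-Lipschitz, the initial error $\eta$ grows to at most $0.03\kappa$. The three errors sum to at most $\kappa/10$. □

### C.3 The Network

Write $a_s=a^*(c_s)$ and $a_e=a^*(c_e)$. Fix a small $\kappa\le\iota/10$ and the corresponding $\zeta$ of Lemma C.2. Put $\tau=\tanh(a_e+\kappa/2)$ and $E=\min\{\zeta/2,\iota/4\}$. Finally, let $H$ be a large constant.

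The inputs are triples $(x_k,x'_k,x''_k)$. The state is $h_k=(\tanh a_k,\tanh z_k)$, where, with the bias perturbation included,
$$\begin{aligned}a_k&=x_k+\theta x_k'-10\,h_{k-1}[1]+\tfrac12|c^\dagger|\,(1+h_{k-1}[2])+\varepsilon[1],\\ z_k&=H(h_{k-1}[1]-\tau)+H^2(h_{k-1}[2]+x_k'')+\varepsilon[2].\end{aligned}$$
The network $\mathcal R_j$ has $\theta=10^{-j}$. Put $s_k=|c^\dagger|(1+\tanh z_k)$ and $q_k=(a_k,s_k)$.

We allow *complex* $\varepsilon$ with $\|\varepsilon\|_\infty\le E$. We use the inequality
$$|\tanh z\mp1|\le\frac{2}{\exp(2|\operatorname{Re}z|)-1}\qquad\text{if }\pm\operatorname{Re}z>0, \tag{9}$$
whose right side is at most $0.11$ when $|\operatorname{Re}z|\ge3/2$. Each of the following four statements holds for large $H$.

**First step.** The input $(a_s-|c^\dagger|/2,0,-1)$ gives $a_1=a_s+\varepsilon[1]$ and $\operatorname{Re}z_1\le-H^2/2$. Hence $q_1\in\mathcal B$.

**Idle steps.** If $x_k''=0$ and $q_{k-1}\in\Omega$, then $\operatorname{Re}z_k\le3H-0.9H^2+1\le-H^2/2$. By (9), $s_k$ is a holomorphic function of $q_{k-1}$ bounded by $\zeta/2$. Therefore
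$$q_k=F_\varepsilon(q_{k-1})+(x_k+\theta x'_k)\mathbf e$$
for a map $F_\varepsilon\in\mathcal F_\zeta$ that does not depend on $k$.

**Reading steps.** Start in $\mathcal B$ with $\theta\le\Theta$. Apply the sequence of Lemma C.2 as idle steps, and let $(a,s)$ be the resulting state. Then apply the input $(a_s+10\tanh a_e,0,1)$.

Since $(a,s)$ is within $1.1\kappa$ of $(a_e,0)$, the new $a_k$ is within $2.2\kappa+E\le\iota/2$ of $a_s$. The previous step was idle, so $H^2|1+h_{k-1}[2]|\le1$. Thus $z_k$ is within $2$ of $H(\tanh a-\tau)$. Moreover,
$$\tanh a-\tau=\frac{\mu(c_e)}{10}\Big(a-a_e-\frac\kappa2\Big)+O(\kappa^2).$$
We need two cases.

* If $\theta\le\Theta/10$, then $\operatorname{Re}(a-a_e-\kappa/2)\le-0.3\kappa$. Hence $\operatorname{Re}z_k\le-H\kappa/50+2$, and $q_k\in\mathcal B$.
* If $\theta=\Theta$, then $\operatorname{Re}(a-a_e-\kappa/2)\ge0.4\kappa$. Hence $\operatorname{Re}z_k\ge3/2$, while $\operatorname{Re}a_k\le-3/2$.

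**Locked states.** Call a state *locked* if $\operatorname{Re}z\ge3/2$ and $|\operatorname{Re}a|\ge3/2$. Every input after the first will satisfy $|x-c^\dagger|\le1$, $|\theta x'|\le1$ and $x''\in\{0,1\}$. From a locked state, (9) then gives $\operatorname{Re}z_k\ge0.89H^2-3H-1\ge3/2$, and
$$|a_k+10\tanh a_{k-1}|\le|x_k-c^\dagger|+|\theta x_k'|+\tfrac12|c^\dagger|\,|\tanh z_{k-1}-1|+E\le4.$$
Since $|\operatorname{Re}(10\tanh a_{k-1})|\ge8.9$, the state stays locked and $\operatorname{Re}a$ changes sign at every step.

**The sequence $X_\sigma$.** It consists of the first step followed by blocks $i=1,\dots,J$. Block $i$ contains an optional idle input $(c_s,0,0)$, then the sequence of Lemma C.2 for $\Theta=10^{-i}$, and then a reading step, at time $T_i$. The optional input preserves $\mathcal B$, and we use it to make $T_i$ odd exactly when $\sigma_i=+1$. If necessary, a last input $(c_s,0,0)$ makes the total length $T$ even. All inputs are bounded independently of $J$.

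The network $\mathcal R_j$, for $j\le J$, returns to $\mathcal B$ after each block $i<j$. It locks at time $T_j$ with $\operatorname{Re}a<0$, and alternates from then on. At $\varepsilon=0$ this gives $\sigma_ja_T\ge3/2$, which implies (1).

**Robustness.** For every complex $\varepsilon$ with $\|\varepsilon\|_\infty\le E$, all pre-activations along the run have real part of absolute value at least $3/2$. Each coordinate of $h_k^\varepsilon$ is therefore holomorphic in $\varepsilon$ and, by (9), bounded by $1.11$. The Schwarz lemma on the complex line through $\varepsilon$ gives
$$\|h_k^\varepsilon-h_k\|_\infty\le\frac3E\,\|\varepsilon\|_\infty\qquad\text{for all }k.$$
For real $\varepsilon$ with $\|\varepsilon\|_\infty>E$, the same inequality holds because the left side is at most $2$. Since $E$ and $H$ do not depend on $J$, $\sigma$ or $j$, Theorem 3.4 holds with $C=3/E$. □
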